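\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{\large\textbf{The Student $t$ Approximation in Bayesian Logistic Group Selection\\ Can Select Pure Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian group selection for logistic data when the link is replaced by a Student $t$ link to allow Gibbs sampling. Lee and Cao proved strong selection consistency for the exact logistic posterior. We show that their theorems cannot be extended to the posterior that their samplers target, even if all inactive covariates are independent noise. For every symmetric link whose positive $C^1$ density satisfies $f'/f\to0$, we construct a four-valued active covariate and a design meeting their conditions on which the true model has exponentially small posterior probability. This holds for slab variance at least one, inclusion probability $O(1/r)$ and any prior penalty $o(n)$ per group, where $n$ is the sample size and $r\ge n$ is the number of groups, with $\log r=o(n)$. For Gaussian noise groups of fixed size, and a growing cap on the model size that is $o(n/\log r)$ and at most $r^{1-c}$, we find the number of false groups, with its leading constant, for all penalties $o(\sqrt{n\log r})$. We also locate the penalty, linear in $n$, at which consistency returns. Under the recommended hyperparameters the $t$ posterior fills the cap with noise, while the logistic posterior is consistent on the same data. The examples involve rare events, and all results are asymptotic.
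\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that binary responses follow the logistic model
\begin{equation}\label{logit}
P(E_i=1\mid x_i)=F_0(x_i^T\beta_0),\qquad F_0(u)=\frac{e^u}{1+e^u},\qquad i=1,\ldots,n,
\end{equation}
and that the covariates form $r$ groups, few of which are active. Spike and slab priors are a standard way to find the active ones. The logistic likelihood is not conjugate to a normal slab, so $F_0$ is often replaced by a scaled Student $t$ distribution function, which is a normal scale mixture with convenient conditionals \citep{AC93,OD04,Liu04}. With $7.3$ degrees of freedom the two curves are very close. This replacement is used for selection by \citet{NSH19}, \citet{LC19} and, recently, \citet{GLL26}.

On the frequentist side, it is well known that a wrong link changes the limit of the fitted coefficients \citep{CS92}. With dependent covariates it can change the support of that limit \citep{KM17}. For convex losses, the limit is proportional to $\beta_0$ under linearity conditions on the design \citep{LD89}, and consistent selection is possible in high dimensions \citep{KM19}. Convexity also gives a basic protection: by Jensen's inequality, a centered covariate that is independent of everything else cannot improve the population fit. The $t$ link is not log-concave, so this argument does not cover it.

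On the Bayesian side, \citet{LC19} proved that the logistic posterior under a group spike and slab prior gives vanishing mass to strict supersets of the true model, and that it is strongly selection consistent. Selection theory for sparse generalized linear models has since been sharpened by \citet{LCM24} and \citet{LL26}. Those results do not address replacement of the link. Under misspecification, posteriors concentrate near Kullback--Leibler projections in regular cases \citep{Berk66}, and they can prefer needlessly large models \citep{GL07,GvO17}. The closest precedent that we know for our mechanism is \citet{FD82}. They showed, for location $M$-estimators with a nonconvex loss, that the center of a symmetric multimodal density need not minimize the risk. In their setting the error law can be chosen to defeat the loss. In ours the response law is the logistic law that the $t$ link was tuned to imitate.

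In this paper, we show that the theorems of \citet{LC19} fail for the $t$ link, and we measure the failure. Theorem~\ref{thm:link} constructs, for every heavy-tailed link in a smooth class, a logistic model whose population fit is improved by independent noise. For unimodal links satisfying a tail comparison, it gives a necessary and sufficient condition for the local instability behind this effect. Theorem~\ref{thm:super} shows that the posterior then moves to strict supersets of the true model at an exponential rate, for prior penalties $o(n)$. Theorem~\ref{thm:count} counts the false groups when the noise is Gaussian and the model size is suitably capped. It shows that $m$ noise groups raise the maximal log likelihood by
\[
n\Delta+(1+o_P(1))\sqrt{2vn\,m\log(r/m)}
\]
for explicit constants $\Delta,v>0$. The usual priors are built to offset a gain of order $m\log r$. Both terms above are of larger order, so no fixed multiple of $\log r$ is a sufficient penalty. To our knowledge, neither the counterexample nor this count has appeared before.

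Section~\ref{sec:prelim} describes the two posteriors. Section~\ref{sec:main} states the main results, Section~\ref{sec:comp} applies them to the samplers of \citet{LC19}, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Limits are taken as $n\to\infty$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants, and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. A model is a set $k\subseteq[r]=\{1,\ldots,r\}$, and $G_k=\bigcup_{j\in k}G_j$ is its set of covariates. The true model is $t$. The variable $\zeta$ is standard normal and independent of all others.

\subsection{Model Specification}

The prior includes each group independently with probability $q$. Included coefficients are independent $N(0,\tau^2)$, and the others are zero. Let $Z\subseteq[r]$ be the set of included groups and let $\varrho=q/(1-q)$. For a symmetric distribution function $F$, put $\psi=\log F$ and
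\[
L_n(\beta)=\sum_{i=1}^n\psi\{(2E_i-1)x_i^T\beta\},\qquad
U(k)=\varrho^{|k|}\int e^{L_n(\beta)}\,N_{|G_k|}(d\beta_{G_k}\mid0,\tau^2I),
\]
where $\beta$ vanishes outside $G_k$ in the integral. The posterior with link $F$ and cap $m_n\le\infty$ is
\[
\pi_F(Z=k\mid E)\ \propto\ U(k)\,\mathbf 1(|G_k|\le m_n).
\]

Theorems 3.1--3.3 of \citet{LC19} concern $F=F_0$. We recall their assumptions for the admissible exponents $d=0$ and $d'=1/2$, which give $m_n=(n/\log r)^{1/4}$ when $r\ge n$.
\begin{itemize}
\item[(A1)] $\log n=O(\log r)$ and $\log r=o(n)$.
\item[(A2)] The design entries are bounded, $|G_t|\le m_n$ and $\|\beta_0\|^2=O(\tau^2)$. The normalized logistic Hessians at $\beta_{0,G_k}$ have eigenvalues bounded away from zero for $|G_k|\le m_n+|G_t|$. The normalized Gram matrices have bounded eigenvalues for $|k|\le m_n+|G_t|$.
\item[(A3)] Each active group has squared norm at least a specified multiple of $|G_t|\log r/n$.
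\item[(A4)] $q\asymp1/r$ and $\tau^2\asymp\max(1,r^{2+2\delta}/n)$ for a small $\delta>0$.
\end{itemize}
Their two algorithms use latent normal responses with inverse gamma variances. Once these are integrated out, the target of both is $\pi_F$ with
\begin{equation}\label{tlink}
F(u)=T_\nu(u/\sigma_0),\qquad \nu=7.3,\qquad\sigma_0^2=\pi^2(\nu-2)/(3\nu),
\end{equation}
where $T_\nu$ is the Student distribution function.

\section{Main results}\label{sec:main}

We work under the following conditions.

\medskip
\noindent{\bf Condition (B1)} $r\ge n$ and $\log r=o(n)$. The group $G_1$ consists of the first covariate, the other groups have a fixed size $g\ge1$, and $m_n\ge1+g$.

\smallskip
\noindent{\bf Condition (B2)} $F$ has an even, positive, continuously differentiable density $f$, and $f'(u)/f(u)\to-\kappa$ as $u\to\infty$ for some $\kappa\in[0,\infty)$.

\smallskip
\noindent{\bf Condition (B3)} The observations are i.i.d.\ from \eqref{logit} with $\beta_0=(b_0,0,\ldots,0)^T$ and a fixed $b_0>0$. The first covariate has a fixed law $\mu$ with bounded support, mean zero and variance one. The other covariates are independent of $(x_{i1},E_i)$, and are either i.i.d.\ Rademacher or i.i.d.\ standard normal.

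\smallskip
\noindent{\bf Condition (B4)} $\tau\ge1$ and $q=O(1/r)$.
\medskip

Conditions (B1) and (B3) describe an easy selection problem. The true model is $t=\{1\}$, its coefficient does not shrink, and everything else is pure noise. We call $(\mu,b_0)$ the \emph{signal}. The number of false groups is $N=|Z\setminus t|$, and the cap leaves room for $\bar m=\lfloor(m_n-1)/g\rfloor$ of them next to $G_1$.

In Condition (B2), the logistic link has $\kappa=1$. We call a link \emph{heavy-tailed} if $\kappa=0$. Every Student link is heavy-tailed. So is $(1-\eps)F_0+\eps T_\nu$ for every $\eps\in(0,1)$, so such links come arbitrarily close to $F_0$ in total variation.

Given (B1), Condition (B4) contains (A4) for large $n$, and it also allows much stronger penalties. We measure the penalty for one noise group by
\[
\ell_n=\log(1/\varrho)+g\log\tau .
\]
Under (A4), $\ell_n\asymp\log r$.

Let $W=(2E_1-1)x_{11}$, and define
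\[
M(b,\rho)=\bbE\,\psi(bW+\rho\zeta),\qquad M_0=\max_{b\in\bbR}M(b,0).
\]
We call the signal \emph{unstable for $F$} if $\bbE\,\psi''(b^*W)>0$ at some maximizer $b^*$ of $M(\cdot,0)$. The best fit within the true model is then a strict local \emph{minimum} of the expected log likelihood along every noise coordinate.

\begin{theorem}[Unstable signals]\label{thm:link}
Let $F$ satisfy Condition (B2), and consider the inequality
\begin{equation}\label{crit}
\psi''(u_0)+e^{-\kappa u_0}\psi''(-u_0)>0\quad\text{for some }u_0>0 .
\end{equation}
\begin{itemize}
\item[(a)] Every heavy-tailed link satisfies \eqref{crit}.
\item[(b)] If \eqref{crit} holds, there is an unstable signal for which $\mu$ is symmetric on four points and $M_0>-\frac12\log2$.
\item[(c)] Suppose that $f$ is nonincreasing on $[0,\infty)$ and $F(u)\ge F_0(\kappa u)$ for all $u\ge0$. Then an unstable signal exists if and only if \eqref{crit} holds.
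\end{itemize}
\end{theorem}

The construction puts most observations at distant points $\pm K$, which determine the fitted slope. A heavy-tailed link needs a much steeper slope than the logistic link to reproduce the small error rate there. The other observations lie at $\pm u_0$, where the responses are nearly fair coin flips but the fit is confident. About half of them fall where $\psi$ is convex, so random perturbation of their linear predictors helps. In the slope direction, the curvature from the distant points carries a factor $K^2$. In a noise direction it does not. The weights can therefore be chosen so that the distant points control the slope and the near points control the noise directions.

The class in part (c) contains all unimodal heavy-tailed links, as well as the mixtures $(1-\eps)F_0(u)+\eps F_0(\kappa u)$ with $0<\kappa\le1$. Within this class, four-point signals detect every link that has an unstable signal.

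\begin{theorem}[Concentration on supersets]\label{thm:super}
Assume Conditions (B1)--(B4), an unstable signal and $\ell_n=o(n)$. There is $c>0$ such that, with probability tending to one,
\[
\pi_F(Z\supsetneq t\mid E)\ \ge\ 1-e^{-cn}.
\]
\end{theorem}

With Gaussian noise, a single noise covariate attains the whole population improvement. One might therefore expect one false group. However, the expected log likelihood is constant on spheres of noise coefficients, and the posterior can search such a sphere for favorable sampling fluctuations. To describe the outcome, let $\mathcal M$ be the set of maximizers of $M$ on $\bbR\times[0,\infty)$, let $M_1$ be the maximum, and put
\[
\Delta=M_1-M_0,\qquad V(b,\rho)=\bbE\operatorname{Var}\{\psi(bW+\rho\zeta)\mid W\},\qquad v=\max_{\mathcal M}V .
\]
For an unstable signal, $\mathcal M$ is compact and $\Delta,v>0$. Let $m^\circ$ be the unique solution in $(0,r)$ of
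\begin{equation}\label{mcirc}
m=\frac{v\,n\log(r/m)}{2\ell_n^2}.
\end{equation}

\begin{theorem}[Number of false groups]\label{thm:count}
Assume Conditions (B1)--(B4), Gaussian noise and an unstable signal with $M_0>-\frac12\log2$. Suppose that $\bar m\to\infty$, $\bar m\log r=o(n)$ and $\bar m\le r^{1-c}$ for some $c>0$.
\begin{itemize}
\item[(a)] If $\ell_n=o(\sqrt{n\log r})$, then $m^*=\min(m^\circ,\bar m)\to\infty$ and, for every $\eps>0$,
\[
\pi_F\big(Z\supseteq t,\ |N/m^*-1|\le\eps\mid E\big)\toP1 .
\]
\item[(b)] If $\ell_n/\sqrt{n\log r}\to\infty$ and $\limsup\ell_n/n<\Delta$, then $\pi_F(Z\supseteq t,\ N=1\mid E)\toP1$.
\item[(c)] If $\Delta<\liminf\ell_n/n\le\limsup\ell_n/n<M_0+\log2$, then $\pi_F(Z=t\mid E)\toP1$.
\end{itemize}
\end{theorem}

The range in (c) is not empty, because $\Delta\le-M_0<M_0+\log2$. There are thus two transitions. A penalty of order $\sqrt{n\log r}$ separates a diverging number of false groups from a single one. Removing that last group takes a penalty of $\Delta n$.

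\section{Consequences for Posterior Computation}\label{sec:comp}

We first confirm that the failure is caused by the link alone.

\begin{proposition}[The logistic benchmark]\label{prop:bench}
Assume Conditions (B1), (B3) and (B4).
\begin{itemize}
\item[(a)] With Rademacher noise and $m_n=(n/\log r)^{1/4}$, Conditions (A1)--(A3) hold with probability tending to one.
\item[(b)] With either kind of noise, if (A4) holds and $\bar m\log r=o(n)$, then $\pi_{F_0}(Z=t\mid E)\toP1$.
\end{itemize}
\end{proposition}

By Theorems~\ref{thm:link} and \ref{thm:super} and part (a), each of Theorems 3.1--3.3 of \citet{LC19} becomes false when $F_0$ is replaced by \eqref{tlink}. A stronger penalty does not restore strong selection consistency, since a penalty of order $n$ removes true signals of constant size.

\begin{corollary}[No repair by tuning]\label{cor:tune}
Let $F$ be heavy-tailed and assume (B1). For every sequence $(q,\tau)$ satisfying (B4), there is a signal for which, with Rademacher noise, $\pi_F(Z=t\mid E)$ does not tend to one in probability.
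\end{corollary}

Under the recommended hyperparameters, the number of false groups can be close to the largest possible.

\begin{corollary}[The recommended hyperparameters]\label{cor:rec}
Let $F$ be heavy-tailed, for example \eqref{tlink}. Take the signal of Theorem~\ref{thm:link}(b) and Gaussian noise, and assume (B1) and (A4).
\begin{itemize}
\item[(a)] If $m_n=(n/\log r)^{1/4}$, then $\pi_F\{|G_Z|\ge(1-\eps)m_n\mid E\}\toP1$ for every $\eps>0$.
\item[(b)] If $m_n=\infty$ and $n^{1+c}\le r\le n^C$, then for every positive sequence $\eps_n\to0$,
\[
\pi_F\Big(\frac{\eps_nn}{\log n}\le N\le\frac n{\log n}\ \Big|\ E\Big)\toP1 .
\]
\end{itemize}
\end{corollary}

The upper bound in (b) holds for arbitrary data. The example therefore has the largest order of overfitting that this prior permits.

\section{Discussion}\label{sec:disc}

Closeness of two links in total variation does not transfer selection consistency from one to the other, even against independent noise. The instability found here depends on the shape of $\log F$. It cannot occur for a log-concave link, so the probit link is free of it although it approximates $F_0$ less closely than \eqref{tlink}. P\'olya--Gamma augmentation \citep{PSW13} gives conditionally normal updates for the exact logistic likelihood and avoids the issue altogether.

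Our construction takes $K$ large, so it involves rare events and a small eigenvalue constant in (A2). The sample size needed to see the effect may be very large, and we make no claim about the simulations or the MRI analysis of \citet{LC19}. The count in Theorem~\ref{thm:count} uses rotation invariance, and Gaussian noise does not meet the boundedness requirement in (A2). For Rademacher noise, which does, we prove exponential failure but do not determine the number of false groups.

\section*{Supplementary Material}

Under (B2), $|f'|\le C_Ff$ for a constant $C_F$. Integration gives $f\le C_FF$, and hence
\[
\psi<0,\qquad0<\psi'\le C_F,\qquad|\psi''|\le2C_F^2 .
\]
Write $\beta=(b,\gamma)$, where $b$ is the first coordinate. Let $W_i=(2E_i-1)x_{i1}$, and let $\xi_i$ be $2E_i-1$ times the vector of noise covariates of subject $i$. By symmetry, the $\xi_i$ have the same law as the noise and are independent of the $W_i$. We have
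\[
L_n(b,\gamma)=\sum_{i=1}^n\psi(bW_i+\gamma^T\xi_i).
\]
The derivative of $M(\cdot,0)$ at zero is $\psi'(0)\,\bbE\{x_{11}\tanh(b_0x_{11}/2)\}>0$, so $M_0>-\log2$ for every signal.

Put $\ell_n'=\log(1/\varrho)+\log\tau$, so that $0\le\ell_n'\le\ell_n\le g\ell_n'$ for large $n$. Fix a radius $R\ge1$ that is large enough for Lemma~\ref{lem:loc}, and such that $\mathcal M$ lies in the disc of radius $R$. Let $U^R(k)$ be the part of $U(k)$ coming from $\|\beta\|\le R$. Lemmas~\ref{lem:loc}--\ref{lem:cover} are proved at the end and do not use the theorems.

\begin{proof}[Proof of Theorem \ref{thm:link}]
Let $\omega=f/\{F(1-F)\}$, which is the derivative of $\operatorname{logit}F$. As $u\to\infty$, we have $\psi'(u)\to0$, and l'H\^opital's rule gives $\psi'(-u)=f(u)/\{1-F(u)\}\to\kappa$. Therefore
\begin{equation}\label{omega}
\omega(u)\to\kappa,\qquad\frac{\omega'(u)}{\omega(u)}=\frac{f'(u)}{f(u)}-\psi'(u)+\psi'(-u)\to0 .
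\end{equation}
For $a\in(0,1)$, let $H_a(u)=a\psi(u)+(1-a)\psi(-u)$. Then $|H_a'|\le C_F$ and
\begin{equation}\label{Hder}
H_a'=(a-F)\,\omega,\qquad H_a''=-f\omega+H_a'\,\omega'/\omega .
\end{equation}
Given $|x_{11}|=y>0$, the variable $W$ equals $y$ with probability $a=F_0(b_0y)$ and equals $-y$ otherwise. The conditional means of $\psi(bW)$ and $\psi''(bW)$ are thus $H_a(by)$ and $H_a''(by)$.

(a) The function $\psi'(u)-\psi'(-u)$ is negative for $u>0$ and tends to $-\kappa=0$. Its derivative $\psi''(u)+\psi''(-u)$ is therefore positive at some $u_0>0$.

(b) By \eqref{crit}, $\eta=\frac12H''_{F_0(\kappa u_0)}(u_0)$ is positive. For $K>u_0$, define
\[
b_K=\frac{\operatorname{logit}F(K)}K,\qquad w_K=\frac{\eta}{f(K)\omega(K)},\qquad a_K=F_0(b_Ku_0).
\]
As $K\to\infty$, \eqref{omega} gives $b_K\to\kappa$, $w_K\to\infty$ and $a_K\to F_0(\kappa u_0)$. Let $x_{11}$ be symmetric, with $|x_{11}|$ equal to $u_0$ and $K$ with probabilities in the ratio $1:w_K$. Take $b_0=b_K>0$. Since $F_0(b_KK)=F(K)$,
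\begin{equation}\label{Mfour}
(1+w_K)M(b,0)=H_{a_K}(bu_0)+w_KH_{F(K)}(bK).
\end{equation}

We first locate the maximizers. Put $D_K(s)=w_K\{H_{F(K)}(K)-H_{F(K)}(K+s)\}$. By \eqref{Hder},
\[
D_K'(s)=\eta\,\frac{F(K+s)-F(K)}{f(K)}\,\frac{\omega(K+s)}{\omega(K)} ,
\]
so $D_K$ decreases for $s<0$ and increases for $s>0$. By (B2) and \eqref{omega}, $f(K+s)/f(K)\to e^{-\kappa s}$ and $\omega(K+s)/\omega(K)\to1$ locally uniformly in $s$. Hence $D_K$ and $D_K'$ converge locally uniformly to $D$ and $D'$, where $D(0)=D'(0)=0$ and $D''(s)=\eta e^{-\kappa s}$. The function $D$ is positive away from zero and tends to infinity in both directions.

Let $b^*=1+s_K/K$ be any maximizer of \eqref{Mfour}. Comparison with $b=1$ gives
\[
D_K(s_K)\le H_{a_K}(b^*u_0)-H_{a_K}(u_0)\le\min\{-\psi(-u_0),\ C_Fu_0|s_K|/K\}.
\]
The first bound and the monotonicity of $D_K$ show that $s_K$ is bounded. The second then gives $D_K(s_K)\to0$, so $s_K\to0$.

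We now compute the curvature in a noise direction. By \eqref{Hder} and \eqref{omega},
\begin{align*}
(1+w_K)\,\bbE\psi''(b^*W)
&=H_{a_K}''(b^*u_0)-\eta\,\frac{(f\omega)(K+s_K)}{(f\omega)(K)}-D_K'(s_K)\,\frac{\omega'}{\omega}(K+s_K)\\
&\longrightarrow2\eta-\eta-0>0 .
\end{align*}
Also $M_0\ge M(1,0)\to0$ by \eqref{Mfour}. Fix $K$ large enough that the curvature is positive and $M_0>-\frac12\log2$. Finally, divide $x_{11}$ by its standard deviation and multiply $b_0$ and $b^*$ by it. This changes neither $M_0$ nor the law of $b^*W$.

(c) Suppose that \eqref{crit} fails, so that $\kappa>0$ by (a). Take any signal and write $y=|x_{11}|$. By \eqref{Hder},
\[
\partial_bM(b,0)=\bbE\big[y\{F_0(b_0y)-F(by)\}\,\omega(by)\big].
\]
This is positive for $b\le0$. It is negative for $b>b_0/\kappa$, because $F(by)\ge F_0(\kappa by)$. Every maximizer therefore satisfies $0<b^*\le b_0/\kappa$.

For $u=b^*y$, the affine function $z\mapsto\psi''(u)+z\psi''(-u)$ is nonpositive at $z=0$, since $f'(u)\le0$. It is nonpositive at $z=e^{-\kappa u}$, since \eqref{crit} fails. Hence it is nonpositive at $z=e^{-b_0y}\in[0,e^{-\kappa u}]$. Multiplying by $F_0(b_0y)$ and taking expectations gives $\bbE\psi''(b^*W)\le0$. The converse implication is (b).
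\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
Let $\xi$ be one coordinate of $\xi_1$. At $s=0$, the function $s\mapsto\bbE\psi(b^*W+s\xi)$ has value $M_0$, derivative zero and second derivative $\bbE\psi''(b^*W)>0$. It therefore equals $M_0+2c$ at some fixed $s$, with $c>0$. Give the first covariate the coefficient $b^*$ and one covariate of $G_2$ the coefficient $s$. The law of large numbers, Lemma~\ref{lem:mass}(b) and $\ell_n=o(n)$ give
\[
\log U(\{1,2\})\ge n(M_0+2c)-o_P(n).
\]
On the other hand, $\log U(t)\le\sup_bL_n(b,0)=nM_0+o_P(n)$ by Lemma~\ref{lem:loc}. By Lemma~\ref{lem:mass}(c), the models without $G_1$ have total mass $O_P(2^{-n})$, and $2^{-n}\le e^{nM_0}$. The model $\{1,2\}$ respects the cap, so the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
The first step of the preceding proof gives $\Delta>0$. Thus $\rho>0$ on $\mathcal M$, and $v>0$ because $\psi$ is strictly increasing. Put
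\[
\Gamma(m)=\sqrt{2vn\,m\log(r/m)} .
\]
The assumptions on $\bar m$ give $\log(r/m)\asymp\log r$ and $m\log r=o(\Gamma(m))$, uniformly in $1\le m\le\bar m$.

Let $U_m$ and $U_m^R$ be the sums of $U(k)$ and $U^R(k)$ over the models $k\supseteq t$ with $m$ false groups. There are at most $r^m$ such models. Lemmas~\ref{lem:mass} and \ref{lem:max} give
\begin{align}
\log U_m^R&\le nM_1-\ell_n'+(1+o_P(1))\Gamma(m)-m\ell_n,\label{up}\\
\log U_m&\ge nM_1-\ell_n'+(1-o_P(1))\Gamma(m)-m\ell_n.\label{low}
\end{align}
Here \eqref{up} is uniform in $1\le m\le\bar m$, and \eqref{low} holds along each deterministic sequence in that range. Lemmas~\ref{lem:loc} and \ref{lem:mass} also give
\begin{equation}\label{zero}
\log U_0^R\le nM_0-\ell_n'+o_P(n),\qquad\log U_0\ge nM_0-\ell_n'-o_P(n).
\end{equation}
Let $U_{\rm rest}$ be the mass under the cap that is not counted in $U_0^R,\ldots,U_{\bar m}^R$. By the same two lemmas,
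\begin{equation}\label{rest}
U_{\rm rest}\le e^{-n}(1+\varrho)^r+O_P(2^{-n})=O_P(2^{-n}).
\end{equation}

(a) Equation \eqref{mcirc} shows that $m^\circ$ has no bounded subsequence, so $m^*\to\infty$. By \eqref{low}, $\log U_1\ge nM_1-o_P(n)$. Hence $U_0^R$ and $U_{\rm rest}$ are $o_P(U_1)$.

Equation \eqref{mcirc} is equivalent to $\Gamma(m)=2m\ell_n$, and $\Gamma(m)/m$ is decreasing. Thus $s=2m^*\ell_n/\Gamma(m^*)$ is at most one, and equals one if $m^*<\bar m$. Write $z=m/m^*$ for $1\le m\le\bar m$. In all cases $s(1-z)\le1-z$, because $z>1$ is possible only when $s=1$. Moreover,
\[
\frac{\Gamma(m)}{\Gamma(m^*)}=\Big\{z+\frac{z\log(1/z)}{\log(r/m^*)}\Big\}^{1/2}\le\sqrt z+o(1)
\]
uniformly, since $z\log(1/z)\le1$. Combining \eqref{up} with \eqref{low} at $\lfloor m^*\rfloor$ gives, uniformly in $m$,
\begin{align*}
\frac{\log(U_m^R/U_{\lfloor m^*\rfloor})}{\Gamma(m^*)}
&\le\sqrt z-1+\frac{1-z}2+o_P(1)(1+\sqrt z)\\
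&=-\frac{(\sqrt z-1)^2}2+o_P(1)(1+\sqrt z).
\end{align*}
With probability tending to one, this is at most a negative constant $-c_\eps$ whenever $|z-1|>\eps$. Those values of $m$ have total relative mass at most $n\exp\{-c_\eps\Gamma(m^*)\}$. This tends to zero because $\Gamma(m^*)\ge\sqrt n$ for large $n$.

(b) With probability tending to one, \eqref{low} gives $\log U_1\ge nM_1-\ell_n'-\ell_n$. By \eqref{up}, for all $2\le m\le\bar m$,
\[
\log(U_m^R/U_1)\le2\Gamma(m)-(m-1)\ell_n\le-m\ell_n/4,
\]
so the sum of these ratios vanishes. By \eqref{zero}, $\log(U_0^R/U_1)\le\ell_n-n\Delta+o_P(n)$, which tends to $-\infty$. Finally, $\log U_1\ge n(M_1-2\Delta)\ge2nM_0$, because $\Delta\le-M_0$. Since $2M_0>-\log2$, \eqref{rest} gives $U_{\rm rest}=o_P(U_1)$.

(c) We have $\Gamma(\bar m)=o(n)$. By \eqref{up} and \eqref{zero}, $\log(U_m^R/U_0)\le n\Delta-m\ell_n+o_P(n)$ uniformly in $1\le m\le\bar m$. The sum of these ratios vanishes. Since $\ell_n'\le\ell_n$, \eqref{zero} and \eqref{rest} give $U_{\rm rest}=o_P(U_0)$.
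\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
(a) The design entries are bounded. By Hoeffding's inequality, with probability tending to one every entry of $n^{-1}X^TX-I$ is $O(\sqrt{\log r/n})$. Since $m_n\sqrt{\log r/n}\to0$, Gershgorin's theorem shows that every principal submatrix of $n^{-1}X^TX$ of order $O(m_n)$ has eigenvalues $1+o(1)$. The linear predictors at $\beta_{0,G_k}$ are $b_0x_{i1}$ or zero, so the logistic variances are bounded away from zero. This gives (A2). Condition (A3) holds because $b_0$ is fixed and $\log r/n\to0$. Condition (A1) follows from (B1).

(b) Take $F=F_0$, so that $M_0=M(b_0,0)$. The score in $b$ at $\beta_0$ is $O_P(\sqrt n)$, and the second derivative is $O(n)$. Integrating over $|b-b_0|\le n^{-1/2}$ gives
\[
U(t)\ge\frac{\varrho}{\tau\sqrt n}\exp\{L_n(\beta_0)-O_P(1)\}=\exp\{nM_0-o_P(n)\}.
\]
The bound \eqref{rest} uses only Lemmas~\ref{lem:loc} and \ref{lem:mass}, so $U_{\rm rest}=o_P(U(t))$. The likelihood is now correct, and hence $\bbE e^{L_n(\beta)-L_n(\beta_0)}=1$ for every $\beta$. The slab gives $[-R,R]$ mass at most $R/\tau$. Therefore
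\[
\bbE\Big\{e^{-L_n(\beta_0)}\sum_{k\supsetneq t}U^R(k)\Big\}\le\frac{\varrho R}\tau\Big[\{1+\varrho(R/\tau)^g\}^r-1\Big]=O(\varrho\tau^{-1-g}).
\]
It follows that $\sum_{k\supsetneq t}U^R(k)/U(t)=O_P(\sqrt n\,\tau^{-g})$. This tends to zero, since (A4) and $r\ge n$ give $\tau^2\ge cn^{1+2\delta}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tune}]
If $\liminf\ell_n/n=0$, apply Theorems~\ref{thm:link} and \ref{thm:super} along a subsequence. Otherwise $\ell_n'\ge cn$ for large $n$. Let $\mu$ be Rademacher. Then $M_0=a\log a+(1-a)\log(1-a)$ with $a=F_0(b_0)$, and we can fix $b_0>0$ so that $M_0+\log2<c/2$. By Lemmas~\ref{lem:loc} and \ref{lem:mass}(a), with probability tending to one,
\[
U(t)\le\exp\{nM_0-cn+o_P(n)\}+e^{-n}=o_P(2^{-n}).
\]
Since $U(\emptyset)=2^{-n}$, the posterior probability of $t$ tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rec}]
Under (A4), $\ell_n\asymp\log r=o(\sqrt{n\log r})$. For every cap allowed in Theorem~\ref{thm:count}, $\bar m\ell_n=o(\Gamma(\bar m))$, so $m^*=\bar m$ for large $n$. This proves (a).

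For the lower bound in (b), we may enlarge $\eps_n$ so that $\bar m=\lceil2\eps_nn/\log n\rceil\to\infty$. The cap $1+g\bar m$ is allowed in Theorem~\ref{thm:count}. The event $\{N\le\bar m/2\}$ lies under this cap. Its probability without the cap is therefore at most its probability with the cap, which tends to zero.

For the upper bound, use $L_n\le0$. With $m=\lceil n/\log n\rceil$,
\[
\sum_{|k|\ge m}U(k)\le\sum_{j\ge m}\frac{(r\varrho)^j}{j!}\le e^{r\varrho}\Big(\frac{er\varrho}m\Big)^m=e^{-n+o(n)}=o(U(\emptyset)).\qedhere
\]
\end{proof}

Lemmas~\ref{lem:loc}--\ref{lem:max} assume Conditions (B1)--(B4).

\begin{lemma}\label{lem:loc}
We have $M(b,\rho)\to-\infty$ as $b^2+\rho^2\to\infty$. There is a constant $R$ with the following property for every sequence $0\le m=o(n/\log r)$. With probability tending to one, $L_n(\beta)\le-n$ for all $\beta$ with $\|\beta\|\ge R$ and at most $m$ nonzero noise groups. Moreover, $\sup_bL_n(b,0)=nM_0+O_P(\sqrt n)$.
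\end{lemma}

\begin{proof}
Choose $a>0$ such that $P(W\ge a)$ and $P(W\le-a)$ are both at least $a$. Since $\bbE(\gamma^T\xi_1)^4\le3\|\gamma\|^4$, symmetry and the Paley--Zygmund inequality give $P(\gamma^T\xi_1\le-\|\gamma\|/2)\ge3/32$. By independence, there is $c_1>0$, not depending on the dimension, such that
\[
P(bW+\gamma^T\xi_1\le-c_1\|\beta\|)\ge2c_1\quad\text{for all }\beta=(b,\gamma).
\]
The same argument gives $M(b,\rho)\le2c_1\psi(-c_1\sqrt{b^2+\rho^2})$, which proves the first claim.

Apply the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{DGL96} to half-spaces in each of at most $r^m$ coordinate subspaces of dimension $1+gm$. All the corresponding empirical frequencies are at least $c_1$, except on an event of probability at most
\[
8r^m(n+1)^{gm+2}e^{-nc_1^2/32}\to0 .
\]
Off this event, $L_n(\beta)\le c_1n\,\psi(-c_1\|\beta\|)$. Choose $R$ with $c_1\psi(-c_1R)\le-1$.

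Finally, $\sup_{|b|\le R}|L_n(b,0)-nM(b,0)|=O_P(\sqrt n)$, because the summands form a Lipschitz parametric class \citep[Example 19.7]{vdV98}. Since $M_0>-1$, the last claim follows.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $k\supseteq t$ have $m\le n$ false groups.
\begin{itemize}
\item[(a)] $\log U^R(k)\le\sup L_n(\beta)-\ell_n'-m\ell_n+(1+gm)\log R$, where the supremum is over $\beta$ supported in $G_k$ with $\|\beta\|\le R$.
\item[(b)] Fix $R'>0$. With probability tending to one, for all such $k$ and all $\beta$ supported in $G_k$ with $\|\beta\|\le R'$,
\[
\log U(k)\ge L_n(\beta)-\ell_n'-m\ell_n-C(m+1)\log n .
\]
\item[(c)] $\sum_{k'\not\supseteq t}U(k')=O_P(2^{-n})$, where the sum includes models of every size.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\varrho^{m+1}\tau^{-(1+gm)}=e^{-\ell_n'-m\ell_n}$. Part (a) follows because the ball has slab mass at most $(R/\tau)^{1+gm}$.

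For (b), all design entries are at most $n$ in absolute value with probability tending to one. Consider the cube in $\bbR^{G_k}$ with center $\beta$ and side $n^{-4}$. On this cube, $L_n$ changes by at most $C_Fn^2(1+gm)n^{-4}=o(1)$. The slab density is at least $(2\pi\tau^2)^{-(1+gm)/2}e^{-(R'+1)^2/2}$. Integrating over the cube proves (b).

For (c), symmetry of $\xi_i$ and the identity $F(u)+F(-u)=1$ give $\bbE e^{L_n(0,\gamma)}=2^{-n}$ for every $\gamma$. The expected sum is thus at most $2^{-n}(1+\varrho)^r=O(2^{-n})$.
\end{proof}

\begin{lemma}\label{lem:max}
Suppose that the noise is Gaussian, $v>0$, $\bar m\log r=o(n)$ and $\bar m\le r^{1-c}$. Let $\Theta_m$ be the set of $\beta$ with $\|\beta\|\le R$ and at most $m$ nonzero noise groups. Then
\[
\sup_{\Theta_m}L_n=nM_1+(1+o_P(1))\Gamma(m).
\]
The upper bound holds uniformly in $1\le m\le\bar m$. The lower bound holds along each deterministic sequence in that range.
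\end{lemma}

\begin{proof}
Put $h=h(m)=m\log(r/m)$. Uniformly in $m$, we have $h\ge cm\log r$ and $h=o(n)$. In particular, $\sum_me^{-\eps h(m)}\to0$ for every $\eps>0$.

Define $\widehat M$ and $\widehat V$ as $M$ and $V$, with the law of $W$ replaced by the empirical law of $W_1,\ldots,W_n$. The functions being averaged are uniformly Lipschitz in $(b,\rho)$ on the disc of radius $R$. Hence both $\widehat M-M$ and $\widehat V-V$ are $O_P(n^{-1/2})$ uniformly there. Write
\[
L_n(b,\gamma)=n\widehat M(b,\|\gamma\|)+S_n(b,\gamma).
\]
Replacing $n\widehat M$ by $nM$ costs $O_P(\sqrt n)$, which is $o_P(\Gamma(m))$ uniformly in $m$.

From now on, condition on the $W_i$. Then $S_n(\beta)$ is a sum of independent centered terms. Since $\psi$ is Lipschitz and $W$ is bounded, $S_n(\beta)-S_n(\beta')$ has sub-Gaussian norm at most $C\sqrt n\|\beta-\beta'\|$. The individual terms are uniformly sub-Gaussian for $\|\beta\|\le R$. Consequently,
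\begin{equation}\label{cgf}
\log\bbE e^{\lambda S_n(\beta)}=\frac{n\lambda^2}2\{\widehat V(b,\|\gamma\|)+O(|\lambda|)\},\qquad|\lambda|\le1,\quad\|\beta\|\le R .
\end{equation}

\emph{Upper bound.} Fix $\eps\in(0,1)$. For each choice of $m$ noise groups, take an $\eps$-net of the corresponding ball of radius $R$. The total number of net points is at most
\[
\binom rm(3R/\eps)^{1+gm}\le e^{(1+o(1))h}.
\]
At a net point, let $V_\eps=V(b,\|\gamma\|)+\eps$. Apply \eqref{cgf} with $\lambda=\sqrt{2h/(nV_\eps)}$, which tends to zero uniformly. On the event $\sup|\widehat V-V|\le\eps/2$, and for large $n$, this gives
\[
P\{S_n(\beta)>(1+\eps)\sqrt{2V_\eps nh}\}\le e^{-(1+2\eps)h}.
\]
Next consider the ball of radius $\eps$ around a net point, within its coordinate subspace. By the tail form of Dudley's inequality \citep[Theorem 8.1.6]{Ver18}, the oscillation of $S_n$ on this ball is at most $C\eps\sqrt n(\sqrt{1+gm}+\sqrt{2h})$, except with probability $2e^{-2h}$.

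Take a union bound over the net points and over $m$, and then let $\eps\downarrow0$. Since $V$ is uniformly continuous on the disc,
\[
S_n(\beta)\le\big\{\sqrt{2V(b,\|\gamma\|)}+o_P(1)\big\}\sqrt{nh(m)}
\]
uniformly in $m$ and $\beta\in\Theta_m$. For each $\eps>0$, we have $V\le v+\eps$ on a neighborhood of $\mathcal M$. Outside this neighborhood, $n(M-M_1)\le-c_\eps n$, which dominates $\sqrt{nh}=o(n)$. This proves the upper bound.

\emph{Lower bound.} Choose $(b,\rho)\in\mathcal M$ with $V(b,\rho)=v$. For $y\in\bbR^n$, let
\[
T(y)=\sum_{i=1}^n\psi(bW_i+\rho y_i)-n\widehat M(b,\rho).
\]
This function is $C\sqrt n$-Lipschitz. Let $J=\lfloor(r-1)/m\rfloor$, so that $m\log J=(1+o(1))h$. Arrange $mJ$ noise groups into $m$ blocks of size $J$. The first columns of these groups in the matrix with rows $\xi_i^T$ are independent $N_n(0,I)$ vectors $y_{j,l}$. Put
\[
T^*=\max_{l_1,\ldots,l_m\in[J]}T\Big(m^{-1/2}\sum_{j=1}^my_{j,l_j}\Big).
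\]
Giving each chosen column the coefficient $\rho/\sqrt m$ shows that $\sup_{\Theta_m}L_n\ge n\widehat M(b,\rho)+T^*$.

Fix $\eps\in(0,1)$ and let $A=\{y:T(y)\ge(1-\eps)\Gamma(m)\}$. We may take the $W_i$ from one infinite sequence, so that $\widehat V(b,\rho)\to v$ almost surely. For $y\sim N_n(0,I)$ and fixed $\lambda$, \eqref{cgf} gives
\[
h^{-1}\log\bbE\exp\{\lambda\sqrt{h/n}\,T(y)\}\to\lambda^2v/2 .
\]
By the G\"artner--Ellis theorem with speed $h$ \citep[Theorem 2.3.6]{DZ98}, the Gaussian measure of $A$ is $\exp[-\{(1-\eps)^2+o(1)\}h]$. Since $(1+\eps)(1-\eps)^2<1$, Lemma~\ref{lem:cover} applies with $\alpha=\eps$ and yields
\[
P\{T^*\ge(1-\eps)\Gamma(m)\}\ge2^{-m/\eps}.
\]

We raise this probability by concentration, a device that goes back to \citet{Fri90}. The maximum $T^*$ is a $C\sqrt n$-Lipschitz function of the Gaussian array $(y_{j,l})$. Each tail of $T^*-\bbE T^*$ beyond $x>0$ therefore has probability at most $\exp\{-x^2/(2C^2n)\}$. The upper tail and the last display give
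\[
\bbE T^*\ge(1-\eps)\Gamma(m)-C\sqrt{2nm/\eps}.
\]
The lower tail gives $T^*\ge\bbE T^*-O_P(\sqrt n)$. Both errors are $o_P(\Gamma(m))$, because $\log(r/m)\to\infty$. Letting $\eps\downarrow0$ completes the proof.
\end{proof}

The normalized sums above form a sparse regression code. The covering properties of such codes under squared error were established by \citet{VT17}, using a refined second moment argument. We need a version for general sets, which we derive from the hypercontractive inequality of \citet{Nel73}. For $a\in[0,1]$, let $P_a\varphi(y)=\bbE\varphi(\sqrt a\,y+\sqrt{1-a}\,y')$ with $y'\sim N_n(0,I)$. Nelson's inequality states that
\[
\|P_a\varphi\|_{1+\alpha}\le\|\varphi\|_{1+a\alpha}\qquad(\alpha>0),
\]
where the norms are taken under the standard Gaussian measure.

\begin{lemma}\label{lem:cover}
Let $y_{j,l}$, for $j\in[m]$ and $l\in[J]$, be independent $N_n(0,I)$ vectors. Let $A\subseteq\bbR^n$ be a Borel set of Gaussian measure $e^{-Q}$. Suppose that $(1+\alpha)Q\le m\log J$ for some $\alpha\in(0,1]$. Then, with probability at least $2^{-m/\alpha}$, some vector $m^{-1/2}\sum_jy_{j,l_j}$ lies in $A$.
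\end{lemma}

\begin{proof}
Let $\varphi=e^Q\mathbf 1_A$, and let $Y$ be the average of $\varphi$ over the $J^m$ vectors. Then $\bbE Y=1$. Put $\bar y=m^{-1/2}\sum_jy_{j,1}$. By symmetry, $\bbE Y^{1+\alpha}=\bbE\{\varphi(\bar y)Y^\alpha\}$.

For $B\subseteq[m]$, let $\varphi_B=\bbE\{\varphi(\bar y)\mid y_{j,1},\,j\in B\}$. Sorting the vectors by the set $B=\{j:l_j=1\}$ gives
\[
\bbE(Y\mid y_{1,1},\ldots,y_{m,1})\le\sum_BJ^{-|B|}\varphi_B .
\]
The function $x\mapsto x^\alpha$ is concave and subadditive, so
\[
\bbE Y^{1+\alpha}\le\sum_BJ^{-\alpha|B|}\,\bbE\{\varphi(\bar y)\varphi_B^\alpha\}=\sum_BJ^{-\alpha|B|}\,\bbE\varphi_B^{1+\alpha}.
\]
With $a=|B|/m$, the variable $\varphi_B$ is distributed as $P_a\varphi$ at a standard Gaussian vector. Also $\|\varphi\|_{1+a\alpha}=e^{Qa\alpha/(1+a\alpha)}\le e^{Qa\alpha}$. Nelson's inequality now gives
\[
\bbE\varphi_B^{1+\alpha}\le e^{(1+\alpha)Qa\alpha}\le J^{\alpha|B|}.
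\]
Thus $\bbE Y^{1+\alpha}\le2^m$. By H\"older's inequality, $1=(\bbE Y)^{1+\alpha}\le\bbE Y^{1+\alpha}\,P(Y>0)^\alpha$, which proves the claim.
\end{proof}

\end{document}
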